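# Fully Polynomial Reconstruction of Halfspaces from Chow Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a deterministic algorithm that recovers an $n$-variable halfspace from its Chow parameters, up to classification error $\varepsilon$, in time $\mathrm{poly}(n,1/\varepsilon)$. This answers a question of De, Diakonikolas, Feldman and Servedio, whose algorithm is quasi-polynomial in $1/\varepsilon$. The algorithm evaluates a support function only in directions whose linear form has a large atom. I prove that such a form takes polynomially many values, so each evaluation can be done exactly. The method extends to biased product distributions and to unconstrained logistic regression from aggregate statistics.

## 1. Introduction and Motivation.

Linear classifiers are often described only by their correlations with the inputs. This happens in threshold logic (Chow, 1961), in the design of voting rules (Banzhaf, 1965), and in learning from one attribute per example (Birkendorf et al., 1998). Let $X=(1,X_1,\dots,X_n)$, where the $X_i$ are independent uniform signs. The *Chow parameters* of a function $f$ form the vector
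$$\chi(f)=\mathbb E[f(X)X].$$
If $f(x)=\operatorname{sign}(w\cdot x)$ is a halfspace, no other function with values in $[-1,1]$ has the same Chow parameters. The *Chow Parameters Problem* asks for the weights of a halfspace that differs from $f$ on at most an $\varepsilon$ fraction of the inputs, given only $\chi(f)$.

This paper solves the problem in time polynomial in $n$ and $1/\varepsilon$. The true weights minimize the convex function $\mathbb E|w\cdot X|-w\cdot\chi(f)$, so one might try the ellipsoid method. However, computing $\mathbb E|w\cdot X|$ is #P-hard (Gopalan, Nisan and Roughgarden, 2015). Restricting the search to small integer weights does not help, because some halfspaces have no $\varepsilon$-approximator with weights below $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$ (Håstad, 1994).

I round each direction at a resolution adapted to that direction. The rounding error affects the comparison with $f$ only on inputs where the rounded halfspace makes a sign mistake. It is therefore enough to refine the resolution until few inputs lie near the decision boundary. At the first such resolution, the rounded linear form still has an atom of mass $\Omega(\varepsilon/n)$.

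The rounded weights may still be exponentially large. The second ingredient is a combinatorial theorem: a linear form with an atom of mass $\rho$ takes at most $\rho^{-O(1)}$ values on the whole cube. A dynamic program can then compute its distribution exactly, whatever the size of the weights.

**Literature review. Chow parameters.** Quantitative versions of Chow's theorem were proved by Birkendorf et al. (1998), Goldberg (2006) and Servedio (2007). O'Donnell and Servedio (2011) gave the first approximation scheme, with running time $\mathrm{poly}(n)\,2^{2^{\tilde O(1/\varepsilon^2)}}$. The closest work is De, Diakonikolas, Feldman and Servedio (2014), henceforth DDFS. Their algorithm runs in time $\tilde O(n^2)(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$, which to my knowledge is the best published bound. They obtain a fully polynomial scheme for halfspaces with polynomial integer weights and ask whether one exists in general. Their Section 7.2 shows that no sharpening of Chow's theorem can make their method fully polynomial. Diakonikolas and Kane (2019) extend the approach to pol�nomial threshold functions, and Diakonikolas and Pavlou (2019) prove hardness of the exact inverse problem.

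**Concentration and subset sums.** Nederlof et al. (2021) showed that a linear form with a large atom takes few values. Jain, Sah and Sawhney (2021) proved that an atom of mass $2^{-k}$ allows at most $2^{O(\sqrt{kn})}$ values, and conjectured an exponent linear in $k$. Theorem 1 proves a linear bound, without the sharp constant. Its proof uses the entropy inequality of Kaimanovich and Vershik (1983). One step bounds the entropy of a random walk by its return probability, a type of comparison studied by Peres and Zheng (2020).

**Support functions.** Sets of moments of an interval-valued outcome are described by their support functions in Beresteanu and Molinari (2008) and Bontemps, Magnac and Maurin (2012). Semenova (2017) controls perturbations of such a support function by confining the error to the event of a sign mistake. Lemma 2.1 uses that technique for a discrete index. Extracting a convex combination from an ellipsoid run is due to Grötschel, Lovász and Schrijver (1988); see also Carr and Vempala (2002).

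**Structure of the paper.** Section 2 describes the algorithm and Section 3 states the guarantees. Section 4 treats logistic regression. Section 5 gives the proofs, and Appendix A collects standard lemmas.

## 2. Set-Up.

### 2.1 General Framework

Let $m=n+1$. The signs $X_1,\dots,X_n$ are independent, with known rational probabilities $\mu_i=\mathrm P(X_i=1)$. The set of attainable Chow vectors is
$$\mathcal B=\{\chi(g):\ -1\le g\le 1\}.$$
Its support function is
$$\sigma(w)=\max_{b\in\mathcal B}w\cdot b=\mathbb E|w\cdot X|,$$
and the maximum is attained at $g=\operatorname{sign}(w\cdot X)$. Thus the task is to recover an outer normal of $\mathcal B$ from a vertex.

For $v\in\mathbb R^m$, define the number of values and the largest atom,
$$N(v)=\#\{v\cdot x:\ x\in\{1\}\times\{\pm1\}^n\},\qquad \rho(v)=\max_t \mathrm P(v\cdot X=t).$$

### 2.2 Examples

**Example 1 (Weighted Voting).** For a monotone voting rule $f$ and uniform votes, $\mathbb E[f(X)X_i]$ is the probability that voter $i$ is decisive. Reconstruction turns attainable power indices, together with the probability of passing a motion, into voting weights.

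**Example 2 (Aggregated Labels).** Let $Y\in\{\pm1\}$ be a label with an arbitrary law given $X$. The logistic risk depends on the labels only through $\mathbb E[YX]$ (Patrini et al., 2016). Section 4 minimizes the risk from this vector alone.

### 2.3 Single direction

Let $\mathbb L=(2\mathbb Z+1)\times(2\mathbb Z)^n$. For $v\in\mathbb L$, the index $v\cdot X$ is odd and hence nonzero. Write $[u]$ for a point of $\mathbb L$ with $\|[u]-u\|_\infty\le1$, chosen by a fixed rounding rule.

**Sign mistakes.** The halfspace defined by $[u]$ need not maximize $u\cdot b$ over $\mathcal B$. The next lemma shows that if $f$ does at least as well in direction $u$, then the two functions are close.

**Lemma 2.1 (Sign Mistakes).** *Let $f$ take values in $\{\pm1\}$, let $v=[u]$, and let $g=\operatorname{sign}(v\cdot X)$. If $u\cdot\chi(f)\ge u\cdot\chi(g)$, then*
$$\mathrm P(f\ne g)\le 2\,\mathrm P(|v\cdot X|\le 2m).$$

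**Choice of resolution.** I increase the scale only until this bound falls to $\varepsilon$.

**Definition 2.1 (Adaptive Rounding).** Given $z\in\mathbb L$, let $j_0$ be the largest integer with $2^{j_0}\|z\|_\infty\le1$. For $j=j_0,j_0+1,\dots$, compute the law of $v_j\cdot X$, where $v_j=[2^jz]$. Return the first $v_j$ such that
$$\mathrm P(|v_j\cdot X|\le 2m)\le\varepsilon/2.$$

**Lemma 2.2 (Large Atoms).** *The procedure stops no later than the first $j$ with $2^j\ge4m$. Every vector it visits satisfies $\rho(v_j)\ge\varepsilon/(16m)$.*

### 2.4 Overview of Main Results

The ellipsoid method, in the form of Lemma A.4, proposes directions. Adaptive rounding turns each direction into a halfspace that is either close to $f$ or supplies a cut. The input is $\varepsilon$ and a vector $\alpha$ within distance $\delta$ of $\chi(f)$.

**Algorithm 1 (Reconstruction).**

1. Let $B$ be the least integer with $2m2^{-B}\le\delta$. Start the ellipsoid method with radii $R=1$ and $r=\delta/(6m)$.
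2. At query $w_t$, apply adaptive rounding to $z=[2^Bw_t]$. Let $g_t$ be the resulting halfspace, and compute $c_t=\alpha-\chi(g_t)$.
3. If $c_t=0$ or $w_t\cdot c_t>2\delta$, return $g_t$. Otherwise answer the query with $c_t$.
4. If the ellipsoid method ends, find a probability vector $\lambda$ that minimizes $\|\sum_t\lambda_tc_t\|$. Return the $g_s$ that minimizes $\sum_t\lambda_t\mathrm P(g_s\ne g_t)$.

All probabilities and Chow vectors are computed exactly by the dynamic program of Lemma A.3. Its cost is polynomial in $N(v)$ and the bit length of $v$. The remaining task is to bound $N(v)$ in terms of $\rho(v)$.

## 3. Theoretical Results.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\varepsilon\in(0,1/2]$ is rational. Entropy $H$, mutual information $I$ and Kullback–Leibler divergence $D$ use natural logarithms. The input length includes the probabilities $\mu_i$.

### 3.1 Assumptions

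Assumption 3.1 rules out nearly constant inputs. The uniform distribution has $\kappa=1/4$.

**Assumption 3.1 (Non-degeneracy).** There is $\kappa>0$ with $\mu_i(1-\mu_i)\ge\kappa$ for all $i$.

Assumption 3.2 requires the input to be accurate enough to identify $f$. Corollary 1 verifies it for every halfspace.

**Assumption 3.2 (Precision).** The vector $\alpha$ and the number $\delta\in(0,1)$ are rational, and $\|\alpha-\chi(f)\|\le\delta$. Every $g$ with values in $[-1,1]$ and $\|\chi(g)-\chi(f)\|\le6\delta$ satisfies $\mathbb E|f-g|\le\varepsilon/2$.

### 3.2 Results

**Theorem 1 (A Large Atom Forces Few Values).** *There is an absolute constant $C$ such that, under Assumption 3.1, every $v\in\mathbb R^m$ satisfies*
$$N(v)\le\rho(v)^{-C/\kappa}.$$

The bound does not involve $n$, and it counts every value of the form, however improbable. The order $1/\kappa$ of the exponent is optimal: the weights $v_i=2^i$ with $\mu_i=\mu\le1/2$ give $N(v)=2^n$ and $\rho(v)=(1-\mu)^n$.

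**Theorem 2 (Reconstruction).** *Let $f$ be a halfspace, and suppose Assumptions 3.1 and 3.2 hold. Algorithm 1 returns a halfspace $g$ with integer weights and $\mathrm P(f\ne g)\le\varepsilon$. It is deterministic, and its running time is polynomial in $(m/\varepsilon)^{1/\kappa}$ and the input length.*

The running time is polynomial in $\log(1/\delta)$, whereas that of DDFS is polynomial in $1/\delta$.

**Corollary 1 (Fully Polynomial Scheme).**

*(a) For fixed $\kappa$, every halfspace can be reconstructed to error $\varepsilon$ from its exact Chow parameters in deterministic time polynomial in $1/\varepsilon$ and the input length.*

*(b) Under the uniform distribution, the running time is $\mathrm{poly}(n,1/\varepsilon)$. It suffices to know $\chi(f)$ to Euclidean accuracy $\varepsilon^{C_1\log^2(1/\varepsilon)}$ for an absolute constant $C_1$, that is, to $O(\log^3(1/\varepsilon)+\log n)$ bits per entry.*

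**Remark 1.** The exponent given by the proof is large, and for fixed $\varepsilon$ the DDFS bound has better dependence on $n$. The result concerns computation. It does not reduce the number of samples needed to estimate $\chi(f)$.

## 4. Logistic Regression

Return to Example 2, and suppose that $\alpha=\mathbb E[YX]$ is rational and known exactly. With $\psi(t)=\ln(2\cosh t)$, the logistic risk is
$$L(w)=\mathbb E\ln\big(1+e^{-2Yw\cdot X}\big)=\mathbb E\psi(w\cdot X)-w\cdot\alpha .$$
I impose no model for $Y$ and no bound on $w$.

### 4.1 The Algorithm

Set
$$\eta=\varepsilon/9,\qquad T=\lceil1/\eta\rceil,\qquad \gamma=\eta/m,\qquad W=m^2\,m!,\qquad R=TW+1.$$

**Algorithm 2 (Logistic Regression from Aggregates).**

1. Start the ellipsoid method with radii $R$ and $r=\eta/(2m)$. Let $J$ be the least integer with $2^{-J}R\le\gamma$.
2. At query $w_t$, try $\theta=2^{-J},2^{-J+1},\dots,1$ in turn, with $v=\gamma[\theta w_t/\gamma]$. Stop when $\mathrm P(|v\cdot X|\le T)\le\eta$ or $\theta=1$, and call the result $v_t$.
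3. Compute $L(v_t)$ to accuracy $\eta$, and a rational vector $G_t$ with $\|G_t-\nabla L(v_t)\|\le\eta/R$. If $G_t=0$, end the search. Otherwise answer with $-G_t$.
4. Return the $v_t$ with the smallest computed risk.

### 4.2 Results

**Theorem 3 (Unconstrained Logistic Regression).** *Under Assumption 3.1, Algorithm 2 returns $\widehat w$ with*
$$L(\widehat w)\le\inf_{w\in\mathbb R^m}L(w)+\varepsilon.$$
*It is deterministic, and its running time is polynomial in $(m/\varepsilon)^{1/\kappa}$ and the input length.*

If $\mathbb E[Y\mid X]=\tanh(w_0\cdot X)$, the excess risk is an average Kullback–Leibler divergence. Pinsker's inequality then gives $\mathbb E(\tanh(\widehat w\cdot X)-\tanh(w_0\cdot X))^2\le2\varepsilon$, however large $w_0$ is.

## 5. Proofs

### 5.1 Proof of Theorem 1

**Random walk notation.** Let $a_1,\dots,a_n$ be the non-constant weights of $v$. They generate a finitely generated torsion-free group. Some homomorphism from this group to $\mathbb Z$ is injective on the finite set of signed sums, so I may assume that the $a_i$ are integers. Discard zero weights; if none remain, the claim is trivial.

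Fix a prime $q>2\sum_i|a_i|$. Reduction modulo $q$ changes neither $N=N(v)$ nor $\rho=\rho(v)$. All sums of weights below are taken in $\mathbb Z_q$.

Let $Z_t$ be the continuous-time walk that starts at $0$ and makes each of the jumps $\pm a_i$ at rate one. Its law $p_t$ is strictly positive for $t>0$. Put $\tau_ap=p(\cdot-a)$ and
$$h(t)=H(Z_t),\qquad S(\xi)=\sum_i2\Big(1-\cos\frac{2\pi a_i\xi}{q}\Big),\qquad K(t)=-\ln\mathbb E_\xi e^{-tS(\xi)},$$
where $\xi$ is uniform on $\mathbb Z_q$. The characteristic function of $Z_t$ is $e^{-tS}$. The function $K$ is concave, with $K(0)=0$.

I show that, for an absolute constant $C_0$,
$$\ln N\le3h(1),\qquad h(1)\le(1+C_0)K(1),\qquad K(1)\le\frac2\kappa\ln\frac1\rho. \tag{5.1}$$
Together these prove the theorem with $C=6(1+C_0)$.

**Step 1. Adding sparse signs to the walk.** The forward equation is $\partial_tp_t=\sum_i(\tau_{a_i}p_t+\tau_{-a_i}p_t-2p_t)$. Hence
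$$h'(t)=\sum_i\big[D(\tau_{a_i}p_t\,\|\,p_t)+D(\tau_{-a_i}p_t\,\|\,p_t)\big].$$
Since $p_{t+u}=p_t*p_u$, data processing shows that $h'$ is nonincreasing.

Fix $t\in(0,1/2]$. Let $\zeta_1,\dots,\zeta_n$ be independent of one another and of the walk. Each equals $1$ with probability $t$, equals $-1$ with probability $t$, and is zero otherwise. Mutual information is at most the average divergence from any fixed reference law. Lemma A.1, with reference law $p_{2t}$, therefore gives
$$H\Big(Z_{2t}+\sum_i\zeta_ia_i\Big)-h(2t)\le\sum_i\mathbb E\,D(\tau_{\zeta_ia_i}p_{2t}\,\|\,p_{2t})=t\,h'(2t)\le h(2t)-h(t). \tag{5.2}$$

**Step 2. Bound on $\ln N$.** Choose one sign vector for each of the $N$ values, and let $s$ be uniform on these vectors. Then $U=\sum_is_ia_i$ has entropy $\ln N$. The coordinates of $s$ may be dependent.

For $t\in(0,1]$, define
$$V_t=\sum_ib_is_ia_i+Z_t,\qquad \mathcal I(t)=I(s;V_t).$$
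Here the $b_i$ are independent Bernoulli$(t)$ variables, and $s$, $b$ and $Z_t$ are independent.

Fix $t\le1/2$. Independently for each $i$, let $(b_i,\bar b_i)$ equal $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $t$, $t$ and $1-2t$. Let $Z$ and $\bar Z$ be independent copies of $Z_t$, and put
$$V=\sum_ib_is_ia_i+Z,\qquad \bar V=\sum_i\bar b_is_ia_i+\bar Z.$$
The pair $(s,V)$ has the law of $(s,V_t)$, and $(s,V+\bar V)$ has the law of $(s,V_{2t})$. Data processing and the chain rule give
$$\mathcal I(2t)\le I(s;V,\bar V)=\mathcal I(t)+H(\bar V\mid V)-H(\bar V\mid V,s).$$
Conditioning further on $\bar b$ shows that $H(\bar V\mid V,s)\ge H(\bar Z)=h(t)$.

Next, $H(\bar V\mid V)\le H(\bar V-V)$, where
$$\bar V-V=\sum_i(\bar b_i-b_i)s_ia_i+(\bar Z-Z).$$
For every fixed $s$, the vector $((\bar b_i-b_i)s_i)_i$ has the law of $\zeta$ in Step 1. It therefore has that law unconditionally. Also $\bar Z-Z$ is independent of it and has law $p_{2t}$. By (5.2), $H(\bar V-V)\le2h(2t)-h(t)$. Consequently,
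$$\mathcal I(2t)-\mathcal I(t)\le2\,[h(2t)-h(t)].$$

Sum this inequality over $t=1/2,1/4,\dots$. As $t\to0$, both $V_t$ and $Z_t$ equal zero with probability tending to one. The group is finite, so $\mathcal I(t)\to0$ and $h(t)\to0$. Thus $\mathcal I(1)\le2h(1)$, and
$$\ln N=H(U)\le H(U+Z_1)=\mathcal I(1)+h(1)\le3h(1).$$

**Step 3. A nearly invariant law with small entropy.** Let $p=p_{1/2}$ and $\varphi=p/\|p\|$, where norms use counting measure. Parseval's identity gives $\|p\|^2=e^{-K(1)}$.

Let $A$ have law $\varphi^2$ and be independent of the walk. Since $\mathbb E[1/p(A)]=\|p\|^{-2}$, Jensen's inequality gives
$$H(A)=\ln\|p\|^2+2\,\mathbb E\ln\frac1{p(A)}\le-\ln\|p\|^2=K(1). \tag{5.3}$$
Put $d_i=\|\varphi-\tau_{a_i}\varphi\|$. Parseval's identity and the concavity of $K$ give
$$\sum_id_i^2=\frac{\mathbb E_\xi[Se^{-S}]}{\mathbb E_\xi[e^{-S}]}=K'(1)\le K(1). \tag{5.4}$$

**Step 4. Bound on $h(1)$.** Write $Z_1=\sum_iM_ia_i$, where the $M_i$ are independent and each is a difference of two independent Poisson$(1)$ variables. Their common law $(\nu_j)_{j\in\mathbb Z}$ has mean $0$ and variance $2$, and $\nu_j\le1/|j|!$.

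Fix $i$. Let $P_j=\tau_{ja_i}\varphi^2$ and $\bar P=\sum_j\nu_jP_j$. The triangle inequality gives $\|\sqrt{P_j}-\sqrt{P_l}\|\le|j-l|\,d_i$. Since $y\mapsto(\sqrt x-\sqrt y)^2$ is convex,
$$\big\|\sqrt{P_j}-\sqrt{\bar P}\big\|^2\le\sum_l\nu_l(j-l)^2d_i^2=(j^2+2)\,d_i^2.$$
Moreover $P_j\le\bar P/\nu_j$. Lemma A.2 gives
$$I(M_ia_i;A+M_ia_i)=\sum_j\nu_jD(P_j\,\|\,\bar P)\le C_0d_i^2,$$
where
$$C_0=\sum_j\nu_j\big(2+\ln(1/\nu_j)\big)(j^2+2)<\infty.$$
By Lemma A.1, (5.3) and (5.4),
$$h(1)\le H(A+Z_1)\le H(A)+C_0\sum_id_i^2\le(1+C_0)K(1).$$

**Step 5. Bound on $K(1)$.** The number $\rho$ is also the largest atom of $\sum_ia_i(1+X_i)/2$. For real $\vartheta$,
$$|1-\mu_i+\mu_ie^{\mathrm i\vartheta}|^2=1-2\mu_i(1-\mu_i)(1-\cos\vartheta)\le e^{-2\kappa(1-\cos\vartheta)}.$$
Fourier inversion gives $\rho\le\mathbb E_\xi e^{-\kappa S/2}=e^{-K(\kappa/2)}$. By concavity,
$$K(1)\le\frac2\kappa K(\kappa/2)\le\frac2\kappa\ln\frac1\rho.$$
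This completes (5.1). ∎

### 5.2 Proofs for Reconstruction

**Proof of Lemma 2.1.** We have $|u\cdot X-v\cdot X|\le m$ and $g-f=2g\,1\{f\ne g\}$. Therefore
$$0\ge u\cdot(\chi(g)-\chi(f))\ge2\,\mathbb E\big[(|v\cdot X|-m)\,1\{f\ne g\}\big].$$
Pointwise, $|v\cdot X|-m\ge m-2m\,1\{|v\cdot X|\le2m\}$. Hence
$$0\ge m\,\mathrm P(f\ne g)-2m\,\mathrm P(|v\cdot X|\le2m).\qquad∎$$

**Proof of Lemma 2.2.** Since $|z\cdot X|\ge1$, we have $|v_j\cdot X|\ge2^j-m>2m$ once $2^j\ge4m$. This proves termination.

I claim that every visited vector satisfies
$$\mathrm P(|v_j\cdot X|\le7m)>\varepsilon/2.$$
For $j=j_0$, this holds because $\|v_{j_0}\|_\infty\le2$. For $j>j_0$, the procedure did not stop at $j-1$, so $\mathrm P(|v_{j-1}\cdot X|\le2m)>\varepsilon/2$. The claim then follows from $\|v_j-2v_{j-1}\|_\infty\le3$.

The interval $[-7m,7m]$ contains at most $8m$ odd integers. One of them has mass at least $\varepsilon/(16m)$. ∎

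**Proof of Theorem 2.**

**Step 1. Running time.** The ellipsoid method makes $\mathrm{poly}(m,\log(1/\delta))$ queries. Each query visits $O(B+\log m)$ vectors of polynomial bit length. By Lemma 2.2 and Theorem 1, each visited vector has
$$N(v)\le(16m/\varepsilon)^{C/\kappa}.$$
Lemma A.3 then computes the laws, Chow vectors and disagreement probabilities within the stated time. The vector $\lambda$ solves a rational convex quadratic program, which takes polynomial time (Kozlov, Tarasov and Khachiyan, 1979).

**Step 2. Early return.** If $c_t=0$, then $\|\chi(g_t)-\chi(f)\|\le\delta$, and Assumption 3.2 applies.

Suppose instead that $w_t\cdot c_t>2\delta$. Since $\|w_t\|\le1$, we have $w_t\cdot(\chi(f)-\chi(g_t))>\delta$. Also $\|2^{-B}z-w_t\|_\infty\le2^{-B}$ and $\|\chi(f)-\chi(g_t)\|_1\le2m$. The choice of $B$ gives
$$z\cdot(\chi(f)-\chi(g_t))>0.$$
Apply Lemma 2.1 with $u=2^jz$, where $j$ is the stopping index. It yields $\mathrm P(f\ne g_t)\le\varepsilon$.

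**Step 3. The cuts nearly cancel.** Otherwise the ellipsoid method ends, with $w_t\cdot c_t\le2\delta$ for all $t$. I claim that $\|\sum_t\lambda_tc_t\|\le5\delta$.

If not, there is a unit vector $e$ with $e\cdot c_t>5\delta$ for all $t$. Since $\|c_t\|\le3m$, every $u$ within distance $r$ of $e/2$ lies in the unit ball and satisfies
$$u\cdot c_t>5\delta/2-3mr=2\delta\ge w_t\cdot c_t\qquad\text{for all }t.$$
This contradicts Lemma A.4.

**Step 4. Conclusion.** The function $\bar g=\sum_t\lambda_tg_t$ takes values in $[-1,1]$, and $\|\chi(\bar g)-\chi(f)\|\le6\delta$. Since $|f-\bar g|=1-f\bar g$, Assumption 3.2 gives
$$\sum_t\lambda_t\mathrm P(f\ne g_t)=\tfrac12\mathbb E|f-\bar g|\le\varepsilon/4.$$
By the triangle inequality, $\sum_{s,t}\lambda_s\lambda_t\mathrm P(g_s\ne g_t)\le\varepsilon/2$. The selected $g_s$ therefore has $\sum_t\lambda_t\mathrm P(g_s\ne g_t)\le\varepsilon/2$. A second triangle inequality gives $\mathrm P(f\ne g_s)\le3\varepsilon/4$. ∎

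**Proof of Corollary 1.** (a) After a small shift of the threshold, $f=\operatorname{sign}(w\cdot x)$ with $w\cdot x\ne0$ everywhere. Decompose $w$ as in Lemma A.5, and let $w_0=\sum_ju_j$. Then $f(x)\,w_0\cdot x\ge1$ for all $x$, and $\|w_0\|\le W=m^2m!$. For every $g$ with values in $[-1,1]$,
$$\mathbb E|f-g|\le\mathbb E[(f-g)\,w_0\cdot X]\le W\|\chi(f)-\chi(g)\|.$$
Assumption 3.2 thus holds with $\delta=\varepsilon/(12W)$, which has polynomial bit length.

(b) Under the uniform distribution, the exact parameters are multiples of $2^{-n}$. For approximate input, I use Theorem 7 of DDFS. It states that, for a halfspace $f$ and any $g$ with values in $[-1,1]$, Chow distance at most $\Delta$ implies $\mathbb E|f-g|\le2^{-\Omega(\log^{1/3}(1/\Delta))}$. This verifies Assumption 3.2 with $\delta=\varepsilon^{O(\log^2(1/\varepsilon))}$. ∎

### 5.3 Proof of Theorem 3

**Step 1. Running time.** The first vector visited at a query satisfies $|v\cdot X|\le2\eta$. Every later vector is within $3\eta$, in $\ell_1$, of twice its predecessor, at which the search did not stop. Hence every visited vector has $\mathrm P(|v\cdot X|\le3T)>\eta$.

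The integer vector $v/\gamma$ therefore has an atom of mass at least $\eta\gamma/(7T)$. Theorem 1 and Lemma A.3 give the joint law of $(v\cdot X,X_i)$ within the stated time. Evaluating $\psi$ and $\tanh$ to polynomially many bits gives the required approximations of $L(v)$ and $\nabla L(v)$.

**Step 2. The tangent at the rounded point.** The tangent of the convex function $L$ at $v$ is
$$\ell_v(u)=\mathbb E\,\omega(v\cdot X)+u\cdot\nabla L(v),\qquad \omega(t)=\psi(t)-t\tanh t.$$
Here $\omega(t)\le\ln2$ and $\omega(t)\le(1+2|t|)e^{-2|t|}\le1/|t|$. Also $\|\nabla L\|_\infty\le2$. I claim that for every query,
$$L(v_t)\le4\eta\qquad\text{or}\qquad \ell_{v_t}(w_t)\ge L(v_t)-2\eta. \tag{5.5}$$

Since $\|v_t-\theta w_t\|_1\le\eta$, we have $\ell_{v_t}(\theta w_t)\ge L(v_t)-2\eta$. This proves (5.5) when $\theta=1$.

If $\theta<1$, the stopping rule gives $\ell_{v_t}(0)\le\eta\ln2+1/T\le2\eta$. If also $L(v_t)>4\eta$, then $\ell_{v_t}(\theta w_t)>\ell_{v_t}(0)$. The affine function $\ell_{v_t}$ then increases along the ray through $w_t$, so $\ell_{v_t}(w_t)\ge\ell_{v_t}(\theta w_t)$. This proves (5.5).

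**Step 3. A bounded comparator.** Take $w$ with $L(w)\le\inf L+\eta$. Decompose it as in Lemma A.5, and set $w^*=\sum_j\min(\beta_j,T)u_j$. Then $\|w^*\|\le TW$.

For each $x$, either $w^*\cdot x=w\cdot x$, or the two have the same sign and $T\le|w^*\cdot x|\le|w\cdot x|$. For either label, the loss increases by at most $e^{-2T}\le\eta$. Thus $L(w^*)\le\inf L+2\eta$. On the ball of radius $r$ around $w^*$, we have $L\le\inf L+3\eta$.

**Step 4. Conclusion.** Some point $u$ of that ball and some $t$ satisfy $G_t\cdot(u-w_t)\ge0$. This is immediate if some $G_t=0$, and follows from Lemma A.4 otherwise. Since $\|u-w_t\|\le2R$,
$$L(u)\ge\ell_{v_t}(u)\ge\ell_{v_t}(w_t)-2\eta.$$
Together with (5.5) and $\inf L\ge0$, this gives $L(v_t)\le\inf L+7\eta$. Selecting by computed risk loses at most $2\eta$ more, and $9\eta=\varepsilon$. ∎

## Appendix A: Technical Lemmas

**Lemma A.1 (Kaimanovich and Vershik, 1983).** *If $A,\xi_1,\dots,\xi_n$ are independent elements of a finite abelian group, then*
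$$H\Big(A+\sum_i\xi_i\Big)-H(A)\le\sum_iI(\xi_i;A+\xi_i).$$

*Proof.* The $i$th increment of the entropy equals $I(\xi_i;A+\xi_1+\dots+\xi_i)$. By data processing, this is at most $I(\xi_i;A+\xi_i)$. ∎

**Lemma A.2 (cf. Birgé and Massart, 1998).** *If probability vectors satisfy $P\le\Lambda Q$, then $D(P\|Q)\le(2+\ln\Lambda)\|\sqrt P-\sqrt Q\|^2$.*

*Proof.* Put $u=\sqrt{P/Q}$ and $F(u)=2u^2\ln u-u^2+1$, so that $D(P\|Q)=\sum Q\,F(u)$. For $u\le1$, the bound $\ln u\le-(1-u)(3-u)/2$ gives $F(u)\le2(1-u)^2$. For $u\ge1$, the bound $2\ln u\le u-1/u$ gives
$$F(u)-2(u-1)^2\ln u\le(u-1)^2(1+1/u)\le2(u-1)^2.$$
Finally, $2\ln u\le\ln\Lambda$. ∎

**Lemma A.3 (Dynamic Programming).** *For $v,\bar v\in\mathbb Z^m$, the joint law of $(v\cdot X,\bar v\cdot X)$ can be computed exactly in time polynomial in $N(v)N(\bar v)$ and the bit lengths of $v,\bar v,\mu$. Taking $\bar v$ to be each coordinate vector gives $\chi(\operatorname{sign}(v\cdot X))$.*

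*Proof.* Add one coordinate at a time, keeping a sorted list of the attained pairs of partial sums and their probabilities. Setting the remaining signs to $1$ embeds the partial sums of $v$ into its full sums. Each list therefore has at most $N(v)N(\bar v)$ entries. The product of the denominators of the $\mu_i$ is a common denominator for all the probabilities. ∎

**Lemma A.4 (Ellipsoid Method).** *Given rationals $0<r<R$, a deterministic procedure asks rational queries $w_t\in\mathbb R^m$ with $\|w_t\|\le R$ and receives nonzero rational answers $c_t$. The number and bit lengths of the queries are polynomial in $m$ and the bit lengths of $r,R$. Its running time is polynomial in these quantities and the lengths of the answers. When it ends, the set*
$$\{u:\ \|u\|\le R,\ \ c_t\cdot(u-w_t)\ge0\text{ for all }t\}$$
*contains no ball of radius $r$.*

This is the central-cut method of Grötschel, Lovász and Schrijver (1988, Theorem 3.2.1), with volume threshold $(r/m)^m$. Centers outside the ball of radius $R$ are cut by the ball constraint.

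**Lemma A.5 (Sign-Preserving Decomposition).** *Let $w\in\mathbb R^m$, and choose signs $s(x)$ with $s(x)\,w\cdot x\ge0$ on $\{1\}\times\{\pm1\}^n$. Then $w=\sum_j\beta_ju_j$ with at most $m$ terms, where $\beta_j>0$, $u_j\in\mathbb Z^m$, $\|u_j\|_\infty\le m!$, and $s(x)\,u_j\cdot x\ge0$ for all $x$.*

*Proof.* The cone $\{u:s(x)\,u\cdot x\ge0\text{ for all }x\}$ contains $w$. It is pointed because the points $x$ span $\mathbb R^m$. Each extreme ray is cut out by $m-1$ independent constraints, so it is spanned by a vector of minors of a sign matrix. Carathéodory's theorem completes the proof. ∎
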